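\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Id}{\mathbf I}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\bf The Number of Function Values Needed for a Consistent Discrete Gradient of a Lipschitz Function}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} Discrete-gradient methods for nonsmooth optimization build, from function values, a vector that satisfies a secant identity, and they assume that it lies near the Goldstein subdifferential. We determine the cost of guaranteeing this property, with relative error $\delta$, for every Lipschitz function on $\R^n$. In fixed dimension $n\ge3$, a linear finite-difference formula with arbitrary nodes and weights needs $\delta^{-n}$ values, and $\delta^{-(n-1)}$ values if the secant identity is dropped. For $n\ge2$, a deterministic adaptive procedure needs $\delta^{-(n-1)/2}$ values, with or without the identity. In each case, we prove upper and lower bounds that agree up to logarithmic factors.

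\vspace{0.2cm}
{\em AMS Subject Classification: 90C56, 49J52, 65D25, 68Q25.}

\section{Introduction}

Many optimization models have a nonsmooth objective of which only values are available. \textbf{Discrete Gradient} (\texttt{DG}) methods \cite{BKS} treat such models by running a subgradient scheme on finite differences. A \texttt{DG} at $x$ along a unit vector $d$ is a vector $g$, computed from $n+2$ values, that satisfies the secant identity
\begin{equation}\label{eq:S}
f(x+\lambda d)-f(x)=\lambda\,d^\top g.
\end{equation}
This identity makes $g$ informative after a failed trial step. For the stopping test to be meaningful, $g$ must also be close to the Goldstein subdifferential \cite{Goldstein}. For an $L$-Lipschitz function, we write this as
\begin{equation}\label{eq:C}
\dist\bigl(g,\partial_\varepsilon f(x)\bigr)\le\delta L.
\end{equation}
Kimiaei, Babaie--Kafaki, and Aminifard \cite{KBA} base their stationarity guarantees on a hypothesis of this kind, Assumption (A2), and point out that Lipschitz continuity does not imply it. This raises a question: \emph{how many function values does a discrete gradient need if \eqref{eq:S} and \eqref{eq:C} are to hold for every Lipschitz function?}

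The closest earlier work falls into two groups:
\begin{itemize}
\item[$-$] The first group studies particular formulas. Approximation results for \texttt{DG}s \cite{BKS} and simplex gradients \cite{CDV} require additional hypotheses, and the Itoh--Abe \texttt{DG} can fail even for the Euclidean norm \cite{REQS}. Khan and Yuan \cite{KY} show that centered differences at a fixed point converge to a Clarke subgradient for directionally differentiable Lipschitz functions of two variables, and that this fails for three variables. Randomized methods estimate a local average of the gradient \cite{Kiwiel,LZJ}.
\item[$-$] The second group studies the deterministic search for a Goldstein stationary point. Kornowski \cite{Kornowski} and Ding and Yuan \cite{DY} prove lower bounds exponential in $n$. The bound in \cite{DY} has order $\delta^{-(n-2)/2}$, while the value-based method given there spends up to $(1+4/\delta)^n$ evaluations per descent step.
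\end{itemize}
We know of no earlier matching bounds for the question above.

\subsection{Our Contribution}

We answer the question for linear formulas, which include the \texttt{DG} of \cite{BKS,KBA} and simplex gradients on a fixed sample set, and for arbitrary deterministic procedures. Up to powers of $\log(1/\delta)$ and constants depending on $n$, the optimal numbers of values are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & \eqref{eq:C} alone & \eqref{eq:S} and \eqref{eq:C}\\ \hline
Linear formulas, $n\ge3$ (Theorem~\ref{thm:lin}) & $\delta^{-(n-1)}$ & $\delta^{-n}$\\
Adaptive procedures, $n\ge2$ (Theorem~\ref{thm:ad}) & $\delta^{-(n-1)/2}$ & $\delta^{-(n-1)/2}$
\end{tabular}
\end{center}
The main steps are the following:
\begin{itemize}
\item We bound the size of linear formulas from below with no restriction on the nodes or weights. In particular, nodes may cluster at many scales, as they do in \cite{KBA}.
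\item We show that the secant identity costs a linear formula an extra factor $1/\delta$, by localizing the first bound near the secant segment.
\item We construct an adaptive \texttt{DG} that certifies a $\delta$-net of directions from about the square root of its cardinality in function values, and satisfies \eqref{eq:S} exactly.
\end{itemize}
The complementary bounds use known ideas. The linear upper bounds are quadratures for an averaged gradient, and the adaptive lower bound adapts the argument of \cite{Kornowski,DY}.

\subsection{Organization of the Study}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:lin} treats linear formulas. Section~\ref{sec:elim} develops an elimination step, which Section~\ref{sec:alg} turns into the adaptive algorithm. Section~\ref{sec:con} records what remains open.

\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge2$ is fixed and $m:=n-1$. The letters $c,C$ denote positive constants that depend only on $n$ and may change between occurrences, and $\delta>0$ is sufficiently small in terms of $n$. Balls $B(x,r)$ are closed and Euclidean, and $\B:=B(0,1)$. We write $y=(y_1,y')\in\R\times\R^m$, and $\pi_u$ is the orthogonal projection onto $u^\perp$.

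\subsection{Problem Formulation}

The set $\partial_\varepsilon f(x)$ is the closed convex hull of the Clarke subdifferentials $\partial f(y)$, $y\in B(x,\varepsilon)$. We fix $\varepsilon\ge2\lambda$ and normalize
\[
x=0,\qquad d=e_1,\qquad \lambda=L=1.
\]
A \textbf{procedure} evaluates $f$ at finitely many points of $\R^n$, each chosen deterministically from the earlier values, and returns a vector $g(f)$. Values are exact, and only evaluations are counted. The procedure is \textbf{$\delta$-consistent} if \eqref{eq:C} holds for every $1$-Lipschitz $f:\R^n\to\R$. It is a \textbf{linear formula} if
\[
g(f)=\sum_{y\in P}f(y)\,w_y
\]
for a fixed finite set of nodes $P\subset\R^n$ and fixed vectors $w_y\in\R^n$.

Let $N_{\rm ad}(\delta)$ be the least worst-case number of evaluations of a $\delta$-consistent procedure, and $N_{\rm lin}(\delta)$ the least number of nodes of a $\delta$-consistent linear formula. We write $N^{\rm sec}_{\rm ad}(\delta)$ and $N^{\rm sec}_{\rm lin}(\delta)$ when \eqref{eq:S} is required as well. Our bounds are uniform in $\varepsilon\ge2$.

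\subsection{Basic Facts}

\paragraph{Support function.} Let $f$ be $1$-Lipschitz and $\sigma(v):=\max\{v^\top g\mid g\in\partial_2f(0)\}$. Then $\sigma$ is $1$-Lipschitz, and $\dist(g,\partial_2f(0))=\max_{\|u\|\le1}(g^\top u-\sigma(u))$. Lebourg's mean value theorem \cite[Theorem~2.3.7]{Clarke} gives
\begin{equation}\label{eq:mv}
f(z)-f(y)\le\sigma(z-y),\qquad y,z\in B(0,2).
\end{equation}

\paragraph{Constant slope.} By the definition of the Clarke subdifferential,
\begin{equation}\label{eq:slope}
f(y+tu)=f(y)+\alpha t\ \ \forall y,t
\quad\Longrightarrow\quad u^\top g=\alpha\ \ \forall g\in\partial_\varepsilon f(0).
\end{equation}
When $\alpha=0$, we call $f$ \textbf{constant along $u$}.

\paragraph{Spherical caps.} If $u$ is uniform on the unit sphere of $\R^k$, $k\ge2$, and $y\ne0$, then
\begin{equation}\label{eq:cap}
\Pr\bigl(\|\pi_uy\|\le t\|y\|\bigr)\le t^{k-1},\qquad t>0.
\end{equation}
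Indeed, $\|\pi_uy\|/\|y\|$ has a density on $(0,1)$ proportional to $t^{k-2}(1-t^2)^{-1/2}$, and the second factor is increasing.

\section{Linear Finite-Difference Formulas}\label{sec:lin}

In this section, $n\ge3$ and $g$ is a $\delta$-consistent linear formula with node set $P$. Put $N:=|P|$ and $\ell_N:=1+\log_2N$. By \eqref{eq:slope} and homogeneity, for every unit vector $u$,
\begin{equation}\label{eq:ridge}
|u^\top g(F)|\le\delta\Lip(F)\qquad\text{if $F$ is Lipschitz and constant along $u$.}
\end{equation}
In particular, $g$ annihilates constants.

For $\psi:P\to\R$, let $[\psi]$ be the least number such that, for every ball $B$ of radius $s>0$,
\[
|\psi(x)-\psi(y)|\le[\psi]\;s\,|P\cap B|^{-1/m},\qquad x,y\in P\cap B.
\]
This is a norm modulo constants. It penalizes variation where the nodes are crowded.

\subsection{Approximation by Functions Constant along a Direction}

The next construction superposes McShane envelopes \cite{McShane}, giving priority to larger clusters of nodes. The harmonic sum in its analysis is familiar from random metric partitions \cite{CKR}.

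\begin{lem}[Interpolation at most nodes]\label{lem:ridge}
Let $[\psi]\le1$ and $K\ge2$. For each unit vector $u$, there is a $K$-Lipschitz function $F_u$, constant along $u$ and depending continuously on $u$, such that $[F_u]\le9K$ and, for uniform $u$,
\[
\Pr\bigl(F_u(x)\ne\psi(x)\bigr)\le p:=(2/K)^m\ell_N^2,\qquad x\in P.
\]
\end{lem}

\begin{proof}
Let $k$ run through the powers of two in $[1,N]$. For $z\in P$, let $\rho_k(z)$ be the least $\rho\ge0$ with $|P\cap B(z,\rho)|\ge k$. Define
\[
c_k(y,z):=Kk^{-1/m}\bigl(\|\pi_u(y-z)\|+\rho_k(z)\bigr),
\]
\[
H_k(y):=\min_{z\in P}\bigl(\psi(z)+c_k(y,z)\bigr),\qquad
L_k(y):=\max_{z\in P}\bigl(\psi(z)-c_k(y,z)\bigr).
\]
These functions are $Kk^{-1/m}$-Lipschitz and constant along $u$. Starting from $F^{(1/2)}:=0$, set
\[
F^{(k)}:=\min\bigl\{H_k,\max\{L_k,F^{(k/2)}\}\bigr\},
\]
and let $F_u$ be the last function obtained. It is $K$-Lipschitz and constant along $u$.

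\medskip\noindent\textbf{Oscillation.} Let $B$ have radius $s$, let $k\le|P\cap B|<2k$, and put $b:=2Ksk^{-1/m}$. For $x\in P\cap B$, we have $\rho_k(x)\le2s$, so $H_k(x)\le\psi(x)+b$ and $L_k(x)\ge\psi(x)-b$. Hence
\[
H_k(x)-2b\le F^{(k)}(x)\le H_k(x).
\]
For $j\ge k$, both $H_j$ and $L_j$ oscillate by at most $b$ on $B$. Thus $F^{(k)}$ oscillates by at most $3b$ on $P\cap B$. So does $F_u$, because the oscillation of a maximum or minimum of two functions is at most the larger of their oscillations. Therefore $[F_u]\le6K2^{1/m}\le9K$.

\medskip\noindent\textbf{Interpolation.} Fix $x\in P$. Suppose first that $|\psi(x)-\psi(z)|\le c_k(x,z)$ for all $k$ and $z$. Then $L_k(x)\le\psi(x)\le H_k(x)$ for all $k$, with equalities for $k=1$, and so $F_u(x)=\psi(x)$.

Suppose instead that $|\psi(x)-\psi(z)|>c_k(x,z)$ for some $k,z$. Put $t:=\|x-z\|>0$ and $\rho:=\rho_k(z)$. Then $\rho\le t/2$, since otherwise the ball $B(z,2\rho)$ would give $|\psi(x)-\psi(z)|\le2\rho k^{-1/m}\le c_k(x,z)$. Let $\nu(y):=|P\cap B(x,\|x-y\|)|$. For each $y\in P\cap B(z,\rho)$, we have $\|x-y\|\ge t/2$. The ball $B(x,2\|x-y\|)$ therefore contains $z$, and
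\[
|\psi(x)-\psi(z)|\le2\|x-y\|\,\nu(y)^{-1/m}.
\]
Since $\|\pi_u(x-y)\|\le\|\pi_u(x-z)\|+\rho$, at least $k$ nodes $y\ne x$ satisfy
\[
\|\pi_u(x-y)\|\le\frac2K\Bigl(\frac{k}{\nu(y)}\Bigr)^{1/m}\|x-y\|.
\]
By \eqref{eq:cap}, the expected number of such nodes is at most
\[
(2/K)^mk\sum_{y\ne x}\frac1{\nu(y)}\le(2/K)^mk\sum_{j=2}^N\frac1j\le(2/K)^mk\,\ell_N.
\]
Markov's inequality and a sum over the at most $\ell_N$ values of $k$ complete the proof.
\end{proof}

The weights of $g$ may be very large, so the exceptional nodes cannot be ignored. They are handled by the fact that the averaged error is smaller than $\psi$ in the same norm.

\begin{prop}[Bound for consistent formulas]\label{prop:key}
For every $\psi:P\to\R$,
\[
\|g(\psi)\|\le C\delta\,\ell_N^{4/m}\,[\psi].
\]
\end{prop}

\begin{proof}
The number $\Gamma:=\sup\{\|g(\psi)\|\mid[\psi]\le1\}$ is finite, because $g$ annihilates constants. Let $[\psi]\le1$, let $a$ be a unit vector, and take $F_u$ from Lemma~\ref{lem:ridge}. Since $\E uu^\top=\Id/n$,
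\[
a^\top g(\psi)=n\,\E\bigl[(a^\top u)\,u^\top g(F_u)\bigr]+n\sum_{i=1}^ng_i(\psi_i),\qquad
\psi_i:=\E\bigl[(a^\top u)u_i(\psi-F_u)\bigr].
\]
Always $[\psi-F_u]\le10K$, and $\psi-F_u$ vanishes at any two given nodes with probability at least $1-2p$. Hence $[\psi_i]\le20pK$, and \eqref{eq:ridge} yields
\[
\Gamma\le nK\delta+20n^2pK\,\Gamma.
\]
For $K:=2(80n^2\ell_N^2)^{1/(m-1)}$, we have $20n^2pK=1/2$, so $\Gamma\le2nK\delta$. Finally, $2/(m-1)\le4/m$ because $m\ge2$.
\end{proof}

\begin{rem}[Relation to optimal transport]
By Kantorovich duality, this argument compares a transport norm of an atomic measure with those of its hyperplane projections. For related comparisons of Wasserstein and sliced Wasserstein distances, see \cite{NWS}.
\end{rem}

\subsection{Localization along the Secant}

\begin{lem}[A test function concentrated near the secant]\label{lem:tube}
If $g$ also satisfies \eqref{eq:S}, then there is $\psi:P\to\R$ with $\|g(\psi)\|\ge c$ and $[\psi]\le C(N\delta)^{1/m}$.
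\end{lem}

\begin{proof}
Consider the closed set
\[
A:=\{a\in[0,1]\mid |P\cap B(ae_1,s)|\le20Ns\ \text{ for all }s>0\}.
\]
Each $a\in[0,1]\setminus A$ has a violating radius $s_a<1/20$. By Vitali's covering lemma, there are disjoint intervals $[a-s_a,a+s_a]$ whose fivefold enlargements cover $[0,1]\setminus A$. The corresponding balls are disjoint, so their radii sum to at most $1/20$. Thus $A$ has measure at least $1/2$.

Let $h(a)$ be the measure of $A\cap(-\infty,a]$, let $\tau:=12\delta$, and let $\beta(t):=\max\{0,1-t/\tau\}$. For a unit vector $v\in\R^m$, define
\[
F^v(y):=h(y_1-v^\top y')\,\beta(\|\pi_vy'\|).
\]
This function is $(2/\tau)$-Lipschitz and constant along $(1,v)$, so \eqref{eq:ridge} gives $|g_1(F^v)+v^\top g'(F^v)|\le1/4$. By \eqref{eq:S}, $g_1(F^v)=h(1)-h(0)\ge1/2$. Therefore $v^\top g'(F^v)\le-1/4$. Averaging over uniform $v$, we find an index $j$ such that $\psi:=\E[v_jF^v]$ satisfies $\|g(\psi)\|\ge1/(4m)$.

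It remains to bound $[\psi]$. Write $t:=\|y'\|$. By symmetry, $\psi$ vanishes for $t=0$ and otherwise equals $\phi(y_1,t)y'_j/t$, where
\[
\phi(a,t)=\E\Bigl[\tfrac12v_1\bigl(h(a-tv_1)-h(a+tv_1)\bigr)\,\beta\Bigl(t\sqrt{1-v_1^2}\Bigr)\Bigr].
\]
The integrand vanishes unless $t\sqrt{1-v_1^2}\le\tau$. By \eqref{eq:cap} in $\R^m$, this event has probability at most $\kappa(t):=\min\{1,\tau/t\}$. On it, the integrand is bounded by $t$, and its derivatives in $a$ and $t$ are bounded by $1$ and $2$ almost everywhere. Consequently, the Lipschitz function $\psi$ satisfies
\begin{equation}\label{eq:psi}
|\psi|\le\tau,\qquad \|\nabla\psi(y)\|\le4\kappa(\|y'\|)\quad\text{a.e.}
\end{equation}
Moreover, $\psi(y)=0$ unless $A$ meets $[y_1-t,y_1+t]$.

Let $B$ be a ball of radius $s$ that contains a point $y$ with $\psi(y)\ne0$, and let $t:=\|y'\|$. Then $B\subset B(ae_1,2(s+t))$ for some $a\in A$, so $|P\cap B|\le40N(s+t)$. By \eqref{eq:psi}, the oscillation of $\psi$ on $B$ is at most $8s\kappa(t/2)$ if $t\ge4s$, and at most $\min\{8s,2\tau\}$ if $t<4s$. In both cases, it is at most $40s\kappa(s+t)$. Since $\kappa(r)r^{1/m}\le\tau^{1/m}$ for all $r>0$, we obtain $[\psi]\le40(40N\tau)^{1/m}$.
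\end{proof}

\subsection{The Optimal Number of Nodes}

\begin{thm}[Complexity of linear formulas]\label{thm:lin}
For $n\ge3$,
\[
\frac{c\,\delta^{-(n-1)}}{\log^4(1/\delta)}\le N_{\rm lin}(\delta)\le C\delta^{-(n-1)},\qquad
\frac{c\,\delta^{-n}}{\log^4(1/\delta)}\le N^{\rm sec}_{\rm lin}(\delta)\le C\delta^{-n}.
\]
\end{thm}

\begin{proof}
\textbf{Lower bounds.} The function $\psi(y)=y_1$ has $\|g(\psi)\|\ge1/2$ and $[\psi]\le2N^{1/m}$. Proposition~\ref{prop:key} gives $N\ell_N^4\ge c\delta^{-m}$. Under \eqref{eq:S}, the function from Lemma~\ref{lem:tube} gives $N\ell_N^4\ge c\delta^{-m-1}$. Both claims follow, since either $N\ge\delta^{-n}$ or $\ell_N\le C\log(1/\delta)$.

\medskip\noindent\textbf{Upper bounds.} Let $0<\tau\le1/(2\sqrt n)$. The mean $\bar g$ of $\nabla f$ over $[0,1]\times[-\tau,\tau]^m$ belongs to $\partial_2f(0)$. Each component of $\bar g$ is the difference of the means of $f$ over two opposite faces, divided by their distance, which is at least $2\tau$. Cut the faces into at most $C\tau^{-1}\delta^{-m}$ cells of diameter at most $\tau\delta/(2\sqrt n)$, and use one node per cell. This approximates $\bar g$ within $\delta/2$.

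For the first bound, take $\tau=1/(2\sqrt n)$. For the second, take $\tau=\delta/(4\sqrt n)$ and replace the first component by $f(e_1)-f(0)$, which is within $2\tau\sqrt m\le\delta/2$ of $\bar g_1$.
\end{proof}

\begin{rem}[Letting the step tend to zero does not help]
Suppose that a formula is exact on affine functions and has fewer nodes than the applicable lower bound. By the proof, it violates \eqref{eq:ridge} for some $u$ and some $1$-Lipschitz $F$. As a function on $u^\perp$, $F$ can be given compact support without changing it on $P$ or increasing its Lipschitz constant. Sum copies $\lambda_kF((\cdot-x_k)/\lambda_k)$ whose supports and nodes lie in disjoint cylinders parallel to $u$, with $x_k\to0$ and $\lambda_k\to0$. The result is a single $1$-Lipschitz function with all subgradients in $u^\perp$. For this function, the formula at $x_k$ with step $\lambda_k$ stays more than $\delta$ away from $u^\perp$ for every $k$.
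\end{rem}

\section{Elimination Procedure via Pairs of Function Values}\label{sec:elim}

By \eqref{eq:mv}, each \emph{pair} of evaluations bounds $\sigma$ from below in one direction. This section arranges the evaluations so that many of these bounds are useful. Probability serves only to prove that suitable points exist.

Let $\eta>0$ be sufficiently small and $\ell:=\lceil\log_2(1/\eta)\rceil$. We search in the set
\[
G:=\{(s,g')\mid\|g'\|\le1\},\qquad s:=f(e_1)-f(0),
\]
all of whose elements satisfy \eqref{eq:S}. A \textbf{test} is a pair $\omega=(u,t)$ of a unit vector and a real number. A vector $g$ \textbf{violates} it if $g^\top u>t+\eta$. We also use the continuous score
\[
\theta_\omega(g):=\min\bigl\{1,\max\{0,(g^\top u-t)/\eta\}\bigr\}.
\]
Throughout this section, $\Omega$ is a nonempty finite set of tests with positive weights $w_\omega$ of total $W$, and
\begin{equation}\label{eq:deep}
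\sum_{\omega\in\Omega}w_\omega\theta_\omega(g)>\frac W{3n}\qquad\forall g\in G.
\end{equation}

\subsection{Balancing the Directions}

The following normalization is a variant of the rescalings of Tyler \cite{Tyler} and Forster \cite{Forster}, carried out together with the choice of $g$.

\begin{lem}[Balanced position]\label{lem:bal}
There are $g\in G$ and a positive semidefinite matrix $\Sigma$ of trace one with the following property. Let $\omega=(u,t)$ have law $\mu$ proportional to $w_\omega\theta_\omega(g)$, and set
\[
S:=\Sigma+\eta^2\Id,\qquad v_\omega:=u/\|S^{-1/2}u\|,\qquad\bar v:=\E v_\omega.
\]
Then $\E v_\omega v_\omega^\top\succeq\Sigma/n$ and $g^\top\bar v=s\bar v_1-\|\bar v'\|$.
\end{lem}

\begin{proof}
By \eqref{eq:deep}, these quantities are defined and continuous for all pairs $(g,\Sigma)$. Brouwer's theorem gives a fixed point of
\[
(g,\Sigma)\mapsto\Bigl(\operatorname{proj}_G(g-\bar v),\ \E v_\omega v_\omega^\top/\E\|v_\omega\|^2\Bigr).
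\]
At this point, $g$ minimizes the scalar product with $\bar v$ over $G$, which is the second claim. The first follows from $1=\E v_\omega^\top S^{-1}v_\omega=\tr(S^{-1}\Sigma)\,\E\|v_\omega\|^2\le n\,\E\|v_\omega\|^2$.
\end{proof}

\subsection{Random Paths and Their Sampling}

Consider a random triple $(X,Y,\omega)$ whose label $\omega$ takes finitely many values. Call it \textbf{$M$-spread} if there is a probability measure $\nu$ such that, given $\omega$, the pair $(X,Y)$ has a density $\varphi_\omega\le M$ with respect to $\nu\otimes\nu$, with both marginal densities at most $\sqrt M$.

\begin{lem}[Short paths with spread edges]\label{lem:path}
In the setting of Lemma~\ref{lem:bal}, there are a random path $X_0,\dots,X_q$ with $q\le C\ell$, random labels $\omega_j=(u_j,t_j)\in\Omega$, fixed numbers $\eta_j>0$ with $\sum_{j=1}^q\eta_j\le C\eta$, and a fixed index $j_*$ such that:
\begin{enumerate}
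\item[(i)] $\|X_0\|\le C\eta$, $\|X_q-\bar v\|\le C\eta$, and $\|X_j\|\le C$ for all $j$;
\item[(ii)] the law $\mu_j$ of $\omega_j$ satisfies $\mu_j\le C\mu$;
\item[(iii)] $\|X_j-X_{j-1}-\alpha u_j\|\le\eta_j$ for some $\alpha>0$, where $\alpha\ge c$ if $j=j_*$;
\item[(iv)] each $(X_{j-1},X_j,\omega_j)$ is $M$-spread with $M=C\eta^{-m}$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Steering.} Let $z$ be uniform in $\B$ and independent of $\omega\sim\mu$. Put $V:=S^{-1/2}(v_\omega+\eta z)$. Then $\|V\|\le2$, $\bar V:=\E V=S^{-1/2}\bar v$, and $\E VV^\top\succeq\Id/(n+2)$.

Let $\gamma:=1/(48(n+2))$. Partition $2\B$ into at most $C$ cells of diameter at most $\gamma$, and discard those whose probability is less than $\gamma$ divided by the number of cells. The remaining cells $Q_i$ have probabilities $p_i\ge c$, with $\sum p_i\ge1-\gamma$. For any choice of $V_i\in Q_i$,
\[
\Bigl\|\sum_ip_iV_i-\bar V\Bigr\|\le3\gamma,\qquad
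A:=\sum_ip_iV_iV_i^\top\succeq\Bigl(\frac1{n+2}-8\gamma\Bigr)\Id\succeq\frac{\Id}{2(n+2)}.
\]
Hence, for $\|\hat y\|\le3$, the numbers $\xi_i:=p_i\bigl(1+V_i^\top A^{-1}(\bar V+\gamma\hat y-\sum_lp_lV_l)\bigr)$ satisfy
\begin{equation}\label{eq:steer}
\tfrac12p_i\le\xi_i\le\tfrac32p_i,\qquad\sum_i\xi_iV_i=\bar V+\gamma\hat y.
\end{equation}

\noindent\textbf{Construction.} For $1\le k\le2\ell$, let $r_k$ be proportional to $2^{\min\{k,2\ell+1-k\}}$, with sum one, and let $r_0:=r_1$. Then $r_0=r_{2\ell}\le\eta$ and $r_\ell\ge1/4$. With independent $y_0,\dots,y_{2\ell}$ uniform in $\B$, define
\[
Z_k:=(r_1+\dots+r_k)\bar v+\gamma r_kS^{1/2}y_k.
\]
Thus $Z_k-Z_{k-1}=r_kS^{1/2}(\bar V+\gamma\hat y_k)$, where $\hat y_k:=y_k-(r_{k-1}/r_k)y_{k-1}\in3\B$.

At stage $k$, for each $i$, draw a copy of $(\omega,z)$ conditioned on $V\in Q_i$, and call its vector $V_i$. By \eqref{eq:steer}, the successive steps
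\[
r_k\xi_iS^{1/2}V_i=r_k\xi_i(v_\omega+\eta z)
\]
lead from $Z_{k-1}$ to $Z_k$. Split each step into two edges at a fraction uniform in $[1/3,2/3]$, and give both edges its label $\omega$. Finally, perturb the terminal vertex of each edge of stage $k$ by a vector uniform in $\eta r_k\B$. All these draws are independent.

\medskip\noindent\textbf{Properties (i)--(iii).} Properties (i) and (ii) follow from the construction. An edge of stage $k$ is within $\eta_j:=4\eta r_k$ of $\zeta r_k\xi_iv_\omega$, where $\zeta\in[1/3,2/3]$ is its fraction. It remains to find $j_*$. Since $\E\|v_\omega\|^2\ge1/n$ and $\|v_\omega\|^2\le2$, the event $\|v_\omega\|^2\ge1/(2n)$ has probability at least $1/(4n)>\gamma$. It therefore meets some retained cell. Throughout that cell, $\|v_\omega\|\ge(2n)^{-1/2}-\sqrt2\gamma-2\eta\ge c$. Let $j_*$ be an edge of this cell at stage $\ell$.

\medskip\noindent\textbf{Property (iv).} Fix an edge $j$ of stage $k$ and condition on its label $\omega$. Both endpoints lie in a fixed translate $R$ of $Cr_kS^{1/2}\B$. Let $\nu$ be uniform on $R$. The eigenvalues of $S^{1/2}$ are at most $\sqrt2$, and the least one is at most $\|v_\omega\|$. Hence $R$ has volume $|R|\le Cr_k^n\|v_\omega\|$.

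The law of $(y_{k-1},\hat y_k)$ is at most $3^n$ times the uniform law on $\B\times3\B$, so it suffices to bound the Lebesgue densities under the latter law. Each endpoint is then $\gamma r_{k-1}S^{1/2}y_{k-1}$ plus a function of variables independent of $y_{k-1}$, and $\Delta:=X_j-X_{j-1}$ is a function of those variables alone. Thus each endpoint has density at most $C/|R|$, and the pair has density at most $C/|R|$ times the supremum of the density of $\Delta$. Using only the randomness of $\zeta$ and of the perturbation of $X_j$, we bound this supremum by
\[
\frac C{(\eta r_k)^n}\min\Bigl\{1,\frac\eta{\|v_\omega+\eta z\|}\Bigr\}
\le\frac{C\eta}{(\eta r_k)^n\|v_\omega\|}\le\frac{C\eta^{-m}}{|R|}.
\]
Relative to $\nu$, the marginal densities are therefore at most $C$ and the joint density is at most $C\eta^{-m}$.
\end{proof}

The next lemma shows that about $\sqrt M$ samples represent an $M$-spread edge, provided that endpoints from different samples may be paired.

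\begin{lem}[Sampling]\label{lem:samp}
Let $(X,Y,\omega)$ be $M$-spread, with $\omega$ of law $\hat\mu$. Let $0<\tau\le1/2$, and take $N\ge\tau^{-4}\sqrt M$ independent copies $(X^a,Y^a)$. There is a function $\mathcal E\ge0$ of the sample, with $\E\mathcal E\le C\tau$, such that for all $I,J\subset\{1,\dots,N\}$,
\[
\hat\mu\{\omega\mid\varphi_\omega(X^a,Y^b)>0\text{ for some }a\in I,\ b\in J\}\ge\frac{|I|+|J|}N-1-\mathcal E.
\]
\end{lem}

\begin{proof}
Let $\varphi:=\sum_\omega\hat\mu(\omega)\varphi_\omega$. Let $\alpha(x)$ and $\beta(y)$ be the marginals of $\varphi1_{\{\varphi\le\sqrt M\}}$, and put
\[
D:=\{(x,y)\mid\varphi(x,y)\le\sqrt M,\ \alpha(x)\ge\tau,\ \beta(y)\ge\tau\}.
\]
Let $\chi_a$ be the indicator of $\varphi(X^a,Y^a)\le\sqrt M$. Restricted to $\chi_a=1$, the laws of $X^a$ and $Y^a$ have densities $\alpha$ and $\beta$. Define
\[
T^\omega_{aa}:=\frac{1-\chi_a}N\,\frac{\varphi_\omega}{\varphi}(X^a,Y^a),\qquad
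T^\omega_{ab}:=\frac{\chi_a\chi_b}{N(N-1)}\,\frac{(\varphi_\omega1_D)(X^a,Y^b)}{\alpha(X^a)\beta(Y^b)}\quad(a\ne b),
\]
with $0/0:=0$. Put $T_{ab}:=\sum_\omega\hat\mu(\omega)T^\omega_{ab}$ and
\[
R_a:=N\sum_bT_{ab},\qquad R^*_b:=N\sum_aT_{ab},\qquad\Lambda_\omega:=\sum_{a,b}T^\omega_{ab}.
\]

\noindent\textbf{Rows and columns.} If $\chi_a=0$, then $R_a=1$. Given sample $a$ with $\chi_a=1$, $R_a$ is an average of $N-1$ independent variables in $[0,\sqrt M/\tau^2]$ with a common mean $m_a\le1$. Its conditional variance is thus at most $2\tau^2$. Moreover, $\E[\chi_a(1-m_a)]$ is the integral of $\varphi$ over $\{\varphi\le\sqrt M\}\setminus D$, which is at most $2\tau$. Hence $\E|R_a-1|\le4\tau$, and likewise $\E|R^*_b-1|\le4\tau$.

\medskip\noindent\textbf{Labels.} The mean of $\Lambda_\omega$ is the integral of $\varphi_\omega$ over $\{\varphi>\sqrt M\}\cup D$, so it is at most one. The diagonal part of $\Lambda_\omega$ is an average of $N$ independent variables in $[0,\sqrt M]$ with mean at most one, and has variance at most $\sqrt M/N$. The off-diagonal part is an average of $N(N-1)$ terms in $[0,M/\tau^2]$. Each has mean at most one, and conditional mean at most $\sqrt M/\tau$ given either of its two samples. The covariance of two terms is therefore zero, at most $\sqrt M/\tau$, or at most $M/\tau^2$, according as they share no, one, or two indices. So this part has variance at most
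\[
C\Bigl(\frac{\sqrt M}{\tau N}+\frac M{\tau^2N^2}\Bigr)\le C\tau^2.
\]
It follows that $\E(\Lambda_\omega-1)_+\le C\tau$.

\medskip\noindent\textbf{Conclusion.} Let $\Omega'$ be the set of labels in the statement. Then
\[
\hat\mu(\Omega')+\sum_\omega\hat\mu(\omega)(\Lambda_\omega-1)_+\ge\sum_{a\in I,\,b\in J}T_{ab}
\ge\frac1N\sum_{a\in I}R_a-\frac1N\sum_{b\notin J}R^*_b.
\]
We may thus take $\mathcal E:=\frac1N\sum_a(|R_a-1|+|R_a^*-1|)+\sum_\omega\hat\mu(\omega)(\Lambda_\omega-1)_+$.
\end{proof}

\subsection{The Elimination Step}

\begin{prop}[Elimination]\label{prop:elim}
There is a constant $C_0$, depending only on $n$, with the following property. Under \eqref{eq:deep}, a deterministic procedure uses at most $C\ell^5\eta^{-m/2}$ evaluations in $B(0,2)$ to identify tests of total weight at least $cW/\ell$, each of which satisfies $t<\sigma(u)+C_0\eta$.
\end{prop}

\begin{proof}
Take $g,\mu,\bar v$ from Lemma~\ref{lem:bal} and the path from Lemma~\ref{lem:path}. Fix a constant $\varrho_0\le1/2$ such that always $\varrho_0\|X_j\|\le1$.

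\medskip\noindent\textbf{Placing the path.} We find $x_*\in[0,e_1]$ and $\varrho\in(\varrho_0/2,\varrho_0]$ with
\begin{equation}\label{eq:place}
f(x_*+\varrho\bar v_1e_1)-f(x_*)\ge\varrho(s\bar v_1-2\eta).
\end{equation}
If $|\bar v_1|\le\eta$, take $x_*=0$ and $\varrho=\varrho_0$. Otherwise, choose $\varrho$ so that $\varrho|\bar v_1|=2^{-i}$ for an integer $0\le i\le C\ell$. Bisect $[0,e_1]$ a total of $i$ times, keeping the half with the larger slope if $\bar v_1>0$ and the half with the smaller slope if $\bar v_1<0$. Let $x_*$ be the left or the right endpoint of the final segment, respectively.

Define the $3$-Lipschitz functions
\[
h(y):=\frac{f(x_*+\varrho y)-f(x_*)}\varrho-g^\top y,\qquad\sigma_g(v):=\sigma(v)-g^\top v.
\]
Then $h(0)=0$. By \eqref{eq:place} and $g^\top\bar v=s\bar v_1-\|\bar v'\|$, we also have $h(\bar v)\ge-2\eta$. By (i), there is a constant $C_1$ such that always $h(X_0)<C_1\eta$ and $h(X_q)\ge-C_1\eta$. Define levels by
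\[
h_0:=C_1\eta,\qquad h_q:=-C_1\eta,\qquad h_j-h_{j-1}:=3\eta_j\quad(j\ne j_*).
\]
Then $h_{j_*}-h_{j_*-1}\ge-C\eta$.

\medskip\noindent\textbf{Evaluations.} Take $N:=\lceil\tau^{-4}\sqrt M\rceil$ independent paths $(X^a_j)_j$, with $\tau=c/\ell$. For small $c$, the errors $\mathcal E_j$ of Lemma~\ref{lem:samp} for the $q$ edges satisfy $\E\sum_j\mathcal E_j\le1/2$. Fix a realization with $\sum_j\mathcal E_j\le1/2$. This choice requires no value of $f$. Evaluate $h$ at all its vertices, of which there are $(q+1)N\le C\ell^5\eta^{-m/2}$.

Let $I_j:=\{a\mid h(X_j^a)<h_j\}$, so that $|I_0|=N$ and $I_q=\emptyset$. Let $\Omega_j$ be the set of labels that Lemma~\ref{lem:samp} associates with edge $j$, the set $I_{j-1}$, and the complement of $I_j$. Then
\[
\sum_{j=1}^q\mu_j(\Omega_j)\ge\sum_{j=1}^q\Bigl(\frac{|I_{j-1}|-|I_j|}N-\mathcal E_j\Bigr)\ge\frac12.
\]
By (ii), some $\Omega_j$ has $\mu(\Omega_j)\ge c/\ell$. By \eqref{eq:deep} and $\theta_\omega\le1$, its weight is at least $cW/\ell$.

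\medskip\noindent\textbf{Validity.} We choose the densities $\varphi_\omega$ to vanish on pairs that fail (iii), and to vanish identically for labels of probability zero. For $(u,t)\in\Omega_j$, there are then $a\in I_{j-1}$ and $b\notin I_j$ such that, by \eqref{eq:mv} and (iii),
\[
h_j-h_{j-1}<h(X^b_j)-h(X^a_{j-1})\le\sigma_g(X^b_j-X^a_{j-1})\le\alpha\sigma_g(u)+3\eta_j.
\]
This gives $\sigma_g(u)>0$ if $j\ne j_*$, and $\sigma_g(u)\ge-C_0\eta$ if $j=j_*$. Finally, $t<g^\top u$ on the support of $\mu$. Hence $t<\sigma(u)+C_0\eta$.
\end{proof}

\section{Computation of a Consistent Discrete Gradient}\label{sec:alg}

We combine the elimination step with the weight-doubling technique of Clarkson \cite{Clarkson}. Let $\eta:=\delta/(C_0+5)$, and let $U$ be an $\eta$-net of the unit sphere with $|U|\le C\eta^{-m}$. All choices in Algorithm~\ref{alg} are made by a fixed rule.

\begin{algorithm}[H]
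\caption{Adaptive Consistent Discrete Gradient}\label{alg}
\textbf{Input:} Value oracle for a $1$-Lipschitz function $f$, tolerance $\delta$.\\
\textbf{Output:} A vector satisfying \eqref{eq:S} and \eqref{eq:C}.
\begin{algorithmic}[1]
\State Evaluate $f(0)$ and $f(e_1)$, and form $G$.
\State Set $\Omega:=U\times(\eta\mathbb Z\cap[-2,2])$ and $w_\omega:=1$ for all $\omega\in\Omega$.
\While{every $g\in G$ violates some test in $\Omega$}
\If{some $g\in G$ has $\sum_\Omega w_\omega\theta_\omega(g)\le\frac1{3n}\sum_\Omega w_\omega$}
\State Double the weights of the tests violated by this $g$.
\Else
\State Remove from $\Omega$ the tests identified by Proposition~\ref{prop:elim}.
\EndIf
\EndWhile
\State \Return some $g\in G$ that violates no test in $\Omega$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Complexity of adaptive procedures]\label{thm:ad}
For $n\ge2$,
\[
\delta^{-(n-1)/2}\le N_{\rm ad}(\delta)\le N_{\rm ad}^{\rm sec}(\delta)\le C\delta^{-(n-1)/2}\log^7(1/\delta).
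\]
Algorithm~\ref{alg} achieves the upper bound.
\end{thm}

\begin{proof}
\textbf{Termination.} Suppose that the loop condition holds after $a$ doublings and $b$ eliminations. Since $G$ has dimension $n-1$, Helly's theorem gives at most $n$ current tests such that every $g\in G$ violates one of them. These tests have been present from the start, so each doubling affected at least one of them. Initially $W\le C\eta^{-n}$. A doubling multiplies $W$ by at most $1+1/(3n)$, since violated tests have score one. An elimination multiplies $W$ by at most $1-c/\ell$. Hence
\[
2^{a/n}\le W\le C\eta^{-n}\exp\Bigl(\frac a{3n}-\frac{cb}\ell\Bigr).
\]
As $\ln2>1/3$, we obtain $a\le C\ell$ and $b\le C\ell^2$. The algorithm therefore stops after at most $C\ell^7\eta^{-m/2}$ evaluations.

\medskip\noindent\textbf{Correctness.} The output lies in $G$, so it satisfies \eqref{eq:S}. For each $u\in U$, some initial test $(u,t)$ has
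\[
\sigma(u)+C_0\eta\le t\le\sigma(u)+(C_0+1)\eta.
\]
By Proposition~\ref{prop:elim}, it is never removed. Thus $g^\top u-\sigma(u)\le(C_0+2)\eta$ on $U$. The left side is $3$-Lipschitz in $u$, so it is at most $(C_0+5)\eta=\delta$ on the unit sphere. This proves \eqref{eq:C}.

\medskip\noindent\textbf{Lower bound.} We follow \cite{Kornowski,DY}. Suppose that, on $f\equiv0$, a procedure queries a set $P$ with $|P|<\delta^{-m/2}$ and returns $g$. Choose $\alpha\in(\delta,1)$ with $|P|^2\alpha^m<1$. By \eqref{eq:cap}, some unit vector $u$ satisfies $\|\pi_u(y-z)\|\ge\alpha\|y-z\|$ for all $y,z\in P$. After a change of sign, $u^\top g\le0$. The map $\pi_uy\mapsto-\alpha u^\top y$, $y\in P$, is $\sqrt{1-\alpha^2}$-Lipschitz, and it extends to a function $\phi$ on $u^\perp$ with the same constant \cite{McShane}. Then
\[
f(y):=\alpha u^\top y+\phi(\pi_uy)
\]
is $1$-Lipschitz and vanishes on $P$. The procedure returns the same $g$ for this function, but \eqref{eq:slope} gives $\dist(g,\partial_\varepsilon f(0))\ge\alpha>\delta$.
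\end{proof}

\begin{rem}[Consistency of the sampled model]
Run Algorithm~\ref{alg} at points $x_i$, along any directions, with steps $\lambda_i$ such that $B(x_i,2\lambda_i)\subset B(x,\varepsilon)$. For every $L$-Lipschitz $f$, the convex hull of the outputs lies in $\partial_\varepsilon f(x)+B(0,\delta L)$. This is the inclusion on which the stopping test of \cite{KBA} relies, now without a regularity assumption.
\end{rem}

\section{Conclusions}\label{sec:con}

Consistency of a discrete gradient can be guaranteed on the whole Lipschitz class, and its cost in fixed dimension is now known up to logarithms. For $n\ge3$, the exponent of $1/\delta$ is $n$ for linear formulas and $(n-1)/2$ for adaptive procedures. The secant identity raises the linear exponent by one and leaves the adaptive exponent unchanged.

These results count function values only. We make no claim about the arithmetic cost or practical performance of Algorithm~\ref{alg}, and we have not optimized the logarithms or the dependence on $n$. Two cases remain open. For $n=2$, the upper bounds of Theorem~\ref{thm:lin} hold, but the contraction in Proposition~\ref{prop:key} fails and we have no matching lower bounds. We also do not know the optimal exponent for a fixed set of nodes followed by a nonlinear rule.

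\end{document}
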